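# A Primal Proof of Exactness and Convergence for the Penalized Parabolic Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madani, Ashraphijuo, Kheirandishfard and Atamtürk [2] give explicit penalty thresholds above which the penalized parabolic relaxation of a quadratically-constrained quadratic program returns a feasible point, and its sequential version converges to a Karush–Kuhn–Tucker point. We give a shorter proof of these results. Exactness follows from one observation: the error in the lifted variable can be traded for a step in the original variable at a net gain. This requires only linear algebra and compactness. We keep the thresholds of the two exactness theorems, lower the threshold of the convergence theorem, and close a gap in the original convergence argument.

## 1 Introduction

We consider quadratically-constrained quadratic programming (QCQP) in a matrix variable $Y$. The parabolic relaxation of [1] replaces the product $YY^\top$ with a new variable $X$, which is tied to $Y$ by convex quadratic inequalities. In [2], it is shown that a sufficiently large linear penalty, centered at a regular point near the feasible set, forces $X=YY^\top$. Re-centering the penalty at each solution gives a sequential algorithm.

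One way to prove that a relaxation is exact is to construct a dual certificate. This is done for penalized semidefinite programming (SDP) in [3], for perturbed SDP relaxations in [4], and for the parabolic relaxation in [2], which contains the only earlier proof of the present results known to us. That proof starts from a solution of an auxiliary non-convex problem and verifies a constraint qualification there. It then bounds the Lagrange multipliers, assembles a diagonally-dominant dual matrix, and checks the Karush–Kuhn–Tucker (KKT) system of the relaxation.

Another way is to show that every inexact point can be improved. Such arguments are used for optimal power flow [5], and Zhou and Low [6] formalize them through paths along which neither the cost nor a measure of infeasibility increases. We follow this second approach, with $\operatorname{tr}\{X-YY^\top\}$ as the measure. The comparison of a penalty with the cost of restoring the constraints is also familiar from exact penalization [7].

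Our main step, Lemma 1, writes down an improving line for the relaxation. Applied to a solution of the convex problem itself, it gives both exactness theorems of [2] with no auxiliary non-convex problem, multipliers or dual matrix. The Taylor estimates that locate this solution are counterparts of Lemmas 1–3 in [2], and we prove them in a few lines. The long chain of inequalities behind the penalty threshold becomes a single rearrangement.

The same lemma shows that every round of the sequential algorithm is exact, and no continuity result for the solution map is needed to identify the limit. Convergence of the whole sequence does not follow from the argument in [2] (see Remark 1). For this last step alone, we use the Łojasiewicz inequality in the manner of [8, 9].

### 1.1 Notations

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices and $I$ for the identity. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_2$ is the spectral norm. For a vector, $\|\cdot\|_2$ is the Euclidean norm. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. We use the convention $x/\infty=0$.

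## 2 Theoretical Results

We recall the setting of [2], state the three theorems, and then prove them.

### 2.1 Preliminaries

Let $\mathcal E$ and $\mathcal I$ be disjoint finite index sets. For $k\in\{0\}\cup\mathcal E\cup\mathcal I$, let $q_k(Y)\triangleq\langle A_k,YY^\top\rangle+2\langle B_k,Y\rangle+c_k$, where $A_k\in\mathbb S_n$, $B_k\in\mathbb R^{n\times m}$ and $c_k\in\mathbb R$. The QCQP is

$$
\underset{Y\in\mathbb R^{n\times m}}{\text{minimize}}\ \ q_0(Y)\quad\text{subject to}\quad q_k(Y)=0\ \ (k\in\mathcal E),\qquad q_k(Y)\le 0\ \ (k\in\mathcal I). \tag{1}
$$

Its feasible set $\mathcal F$ is assumed nonempty. Put $\bar q_k(Y,X)\triangleq\langle A_k,X\rangle+2\langle B_k,Y\rangle+c_k$. The penalized parabolic relaxation with initial point $\check Y$ and parameter $\eta>0$ is

$$
\begin{aligned}
\underset{Y\in\mathbb R^{n\times m},\ X\in\mathbb S_n}{\text{minimize}}\quad&\bar q_0(Y,X)+\eta\operatorname{tr}\{X-2\check YY^\top+\check Y\check Y^\top\}\\
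\text{subject to}\quad&\bar q_k(Y,X)=0\ \ (k\in\mathcal E),\qquad \bar q_k(Y,X)\le0\ \ (k\in\mathcal I),\\
&X_{ii}+X_{jj}\pm2X_{ij}\ge\|(e_i\pm e_j)^\top Y\|_2^2\qquad(1\le i,j\le n).
\end{aligned}\tag{2}
$$

**Algorithm 1 (Sequential Penalized Parabolic Relaxation).** Fix $Y^{(0)}$ and $\eta$. For $l=1,2,\dots$, let $(Y^{(l)},X^{(l)})$ solve (2) with $\check Y=Y^{(l-1)}$.

The thresholds for $\eta$ involve the following quantities from [2].

**Definition 1 (Feasibility Distance).** Let $d_{\mathcal F}(Y)\triangleq\min_{Z\in\mathcal F}\|Z-Y\|_{\mathrm F}$.

**Definition 2 (Quasi-binding Constraints).** Let

$$
\tilde q_k(Y)\triangleq q_k(Y)+\|\nabla q_k(Y)\|_{\mathrm F}\,d_{\mathcal F}(Y)+\|A_k\|_2\,d_{\mathcal F}(Y)^2,
$$

and $\mathcal B_Y\triangleq\mathcal E\cup\{k\in\mathcal I\mid\tilde q_k(Y)\ge0\}$. For $Y\in\mathcal F$, these are the constraints that hold with equality.

**Definition 3 (Generalized LICQ).** For $\mathcal Q\subseteq\mathcal E\cup\mathcal I$, let

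$$
\sigma_{\mathcal Q}(Y)\triangleq\min_{\|\nu\|_2=1}\Big\|\sum_{k\in\mathcal Q}\nu_k\nabla q_k(Y)\Big\|_{\mathrm F},\qquad\sigma_\emptyset(Y)\triangleq\infty .
$$

The singularity function is $s(Y)\triangleq\sigma_{\mathcal B_Y}(Y)$. The generalized linear independence constraint qualification means $s(Y)>0$. At a feasible point, it is the usual LICQ.

In [2], $s(Y)$ is set to zero when $|\mathcal B_Y|>n$. That convention only makes the hypotheses below more restrictive.

**Definition 4 (Pencil Norm).** For $p\in\{1,2\}$, let $\rho_p\triangleq\max_{\|\nu\|_2\le1}\big\|\sum_{k\in\mathcal E\cup\mathcal I}\nu_kA_k\big\|_p$.

### 2.2 Statement of Theorems

The theorems are numbered as in [2], and their proofs are in Section 2.3. We abbreviate

$$
a_1\triangleq\|A_0\|_1,\qquad a_2\triangleq\|A_0\|_2,\qquad d\triangleq d_{\mathcal F}(\check Y),\qquad g_k\triangleq\|\nabla q_k(\check Y)\|_{\mathrm F}.
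$$

The first theorem concerns a feasible initial point.

**Theorem 1.** *Suppose that $\check Y\in\mathcal F$, $s(\check Y)>0$, and*

$$
\eta>a_1+a_2+\frac{2(2\rho_1+\rho_2)g_0}{s(\check Y)},\tag{3a}
$$

$$
\eta>a_2+g_0\left(\sqrt{\frac{\|A_k\|_2}{|q_k(\check Y)|}}+\frac{g_k}{|q_k(\check Y)|}\right)\qquad\forall k\in\mathcal I\setminus\mathcal B_{\check Y}.\tag{3b}
$$

*Then (2) has exactly one solution $(Y^*,X^*)$. It satisfies $X^*=Y^*Y^{*\top}$ and $q_0(Y^*)\le q_0(\check Y)$.*

The second theorem allows the initial point to be infeasible.

**Theorem 2.** *Suppose that $s(\check Y)>2(\rho_1+\rho_2)d$, and*

$$
\eta>a_1+a_2+\frac{2\rho_1a_1d+2(2\rho_1+\rho_2)(g_0+a_2d)}{s(\check Y)-2(\rho_1+\rho_2)d},\tag{4a}
$$

$$
\eta>a_2+(g_0+a_2d)\left(\sqrt{\frac{\|A_k\|_2}{|\tilde q_k(\check Y)|}}+\frac{g_k+2\|A_k\|_2\,d}{|\tilde q_k(\check Y)|}\right)\qquad\forall k\in\mathcal I\setminus\mathcal B_{\check Y}.\tag{4b}
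$$

*Then (2) has exactly one solution $(Y^*,X^*)$. It satisfies $X^*=Y^*Y^{*\top}$ and $q_0(Y^*)\le\tilde q_0(\check Y)$.*

The third theorem describes the behavior of Algorithm 1.

**Theorem 3.** *Let $\check{\mathcal F}\triangleq\{Y\in\mathcal F\mid q_0(Y)\le\check q\}$ contain $Y^{(0)}$. Suppose that $G\triangleq\sup_{\check{\mathcal F}}\|\nabla q_0\|_{\mathrm F}$ is finite, $s_0\triangleq\inf_{\check{\mathcal F}}s$ is positive, and*

$$
\eta>a_1+3\rho_1G/s_0.\tag{5}
$$

*Then the iterates are uniquely defined, $X^{(l)}=Y^{(l)}Y^{(l)\top}$ for all $l\ge1$, and $q_0(Y^{(l)})$ is non-increasing. Unless $\|Y^{(l)}\|_{\mathrm F}\to\infty$, the whole sequence $\{Y^{(l)}\}$ converges to a KKT point of (1). In particular, it does so if $\check{\mathcal F}$ is compact.*

A near-feasible start is covered by combining the last two theorems, since Theorem 2 places $Y^{(1)}$ in the sublevel set with $\check q=\tilde q_0(Y^{(0)})$.

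**Remark 1.** Theorem 3 differs from its counterpart in [2] in three respects.

1. The threshold (5) is lower by $a_2$.
2. Compactness of $\check{\mathcal F}$ is used in the proof in [2] but omitted from the statement. Without it, escape to infinity does occur. For minimizing $y_1$ subject to $y_2=0$, we have $G=s_0=1$ and $a_1=a_2=\rho_1=0$. Every $\eta>0$ is admissible, each round lowers $y_1$ by $1/(2\eta)$, and there is no KKT point.
3. In [2], convergence is deduced from compactness and square-summability of the steps. The sequence $\sin(\log l)$ shows that these properties do not suffice. The last part of our proof supplies the missing argument.

### 2.3 Proofs

We replace $X$ by the *defect* $W\triangleq X-YY^\top$. The parabolic inequalities say exactly that $W$ belongs to

$$
\mathcal K\triangleq\{W\in\mathbb S_n\mid 2|W_{ij}|\le W_{ii}+W_{jj}\ \text{ for all } i,j\}.
$$

This is a closed convex cone containing all positive semidefinite matrices. Every $W\in\mathcal K$ satisfies $|W_{ij}|\le\operatorname{tr}W$ and, for $A\in\mathbb S_n$,

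$$
|\langle A,W\rangle|\le\sum_{i,j}|A_{ij}|\,\frac{W_{ii}+W_{jj}}2\le\|A\|_1\operatorname{tr}W.\tag{6}
$$

With $f(Y)\triangleq q_0(Y)+\eta\|Y-\check Y\|_{\mathrm F}^2$ and $\varphi_k(Y,W)\triangleq q_k(Y)+\langle A_k,W\rangle$, problem (2) becomes

$$
\begin{aligned}
\underset{Y\in\mathbb R^{n\times m},\ W\in\mathcal K}{\text{minimize}}\quad&\Phi(Y,W)\triangleq f(Y)+\langle\eta I+A_0,W\rangle\\
\text{subject to}\quad&\varphi_k(Y,W)=0\ \ (k\in\mathcal E),\qquad\varphi_k(Y,W)\le0\ \ (k\in\mathcal I).
\end{aligned}\tag{7}
$$

In all three theorems we have $\eta>a_1\ge a_2$, and we assume this from now on. Two observations will give existence and uniqueness.

**(E)** By (6), $\Phi(Y,W)\ge f(Y)+(\eta-a_1)\operatorname{tr}W$. Since $f$ is a strictly convex quadratic, the sublevel sets of $\Phi$ in $\mathbb R^{n\times m}\times\mathcal K$ are compact.

**(U)** If a feasible pair $(Y^*,0)$ is not the unique solution of (7), then arbitrarily close to it there are feasible pairs with nonzero defect and no greater cost. Indeed, take a different feasible pair $(Y,W)$ of no greater cost, and join the two by a segment in the convex problem (2). The defect along this segment is $tW+t(1-t)(Y-Y^*)(Y-Y^*)^\top$, whose trace is positive for $0<t<1$.

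The following lemma carries the proof. Removing a unit of $\operatorname{tr}W$ saves at least $\eta-a_1$, while moving $Y$ to restore the constraints in $\mathcal Q$ costs at most $\rho_1\|\nabla f\|_{\mathrm F}/\sigma_{\mathcal Q}$.

**Lemma 1.** *Let $W\in\mathcal K\setminus\{0\}$ and $\mathcal Q\subseteq\mathcal E\cup\mathcal I$, and suppose that*

$$
\rho_1\|\nabla f(Y)\|_{\mathrm F}<(\eta-a_1)\,\sigma_{\mathcal Q}(Y).\tag{8}
$$

*Then arbitrarily close to $(Y,W)$ there are pairs in $\mathbb R^{n\times m}\times\mathcal K$ with the same values of $\varphi_k$ for $k\in\mathcal Q$, a smaller value of $\Phi$, and a defect of smaller trace.*

*Proof.* By (8), the gradients indexed by $\mathcal Q$ are linearly independent. For $V\in\mathbb S_n$, let $H(V)$ be the least-norm solution of

$$
\langle\nabla q_k(Y),H\rangle=\langle A_k,V\rangle,\qquad k\in\mathcal Q,
$$

and put $\Delta(V)\triangleq\langle\nabla f(Y),H(V)\rangle-\langle\eta I+A_0,V\rangle$. Both maps are linear. Applying (6) to $\sum_{k\in\mathcal Q}\nu_kA_k$ for unit vectors $\nu$ shows that $(\langle A_k,W\rangle)_{k\in\mathcal Q}$ has norm at most $\rho_1\operatorname{tr}W$. Hence $\|H(W)\|_{\mathrm F}\le\rho_1\operatorname{tr}W/\sigma_{\mathcal Q}(Y)$, and

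$$
\Delta(W)\le\Big(\frac{\rho_1\|\nabla f(Y)\|_{\mathrm F}}{\sigma_{\mathcal Q}(Y)}-(\eta-a_1)\Big)\operatorname{tr}W<0 .
$$

Fix $\theta>0$ so small that $V\triangleq W-\theta I$ still satisfies $\Delta(V)<0$ and $\operatorname{tr}V>0$. With $H\triangleq H(V)$, define

$$
Y_t\triangleq Y+tH,\qquad W_t\triangleq W-tV-t^2HH^\top=(1-t)W+t(\theta I-tHH^\top).
$$

For small $t>0$, the first expression for $W_t$ gives $\operatorname{tr}W_t<\operatorname{tr}W$, and the second gives $W_t\in\mathcal K$. When $\varphi_k$ and $\Phi$ are expanded, the terms in $t^2$ cancel, leaving

$$
\varphi_k(Y_t,W_t)=\varphi_k(Y,W)\quad(k\in\mathcal Q),\qquad\Phi(Y_t,W_t)=\Phi(Y,W)+t\Delta(V).\qquad\square
$$

*Proof of Theorem 2.* Let $\mathcal B\triangleq\mathcal B_{\check Y}$, let $\bar Y$ be a point of $\mathcal F$ nearest to $\check Y$, and put

$$
\delta\triangleq\frac{g_0+a_2d}{\eta-a_2},\qquad R\triangleq d+\delta,\qquad\text{so that}\quad\eta\delta=g_0+a_2R.
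$$

Delete from (7) the constraints indexed by $\mathcal I\setminus\mathcal B$. The pair $(\bar Y,0)$ is feasible, so the reduced problem has a solution by (E). Let $(Y,W)$ be any solution, and put $r\triangleq\|Y-\check Y\|_{\mathrm F}$. Expanding at $\check Y$ gives, for every $k$,

$$
|q_k(Y)-q_k(\check Y)|\le g_kr+\|A_k\|_2r^2,\qquad\nabla q_k(Y)=\nabla q_k(\check Y)+2A_k(Y-\check Y).\tag{9}
$$

The same holds for $\bar Y$, with $d$ in place of $r$.

*The solution satisfies $r\le R$.* By (E), $f(Y)\le\Phi(Y,W)\le f(\bar Y)$. We may assume $r>d$, and then (9) gives

$$
\eta(r^2-d^2)\le q_0(\bar Y)-q_0(Y)\le g_0(r+d)+a_2(r^2+d^2)\le(r+d)(g_0+a_2r).
$$

Thus $\eta(r-d)\le g_0+a_2r$, which is equivalent to $r\le R$.

*The defect vanishes.* By (9),

$$
\sigma_{\mathcal B}(Y)\ge s(\check Y)-2\rho_2R,\qquad\|\nabla f(Y)\|_{\mathrm F}\le g_0+2a_2R+2\eta R\le2\eta(R+\delta).
$$

Put $\kappa\triangleq1+a_1/(\eta-a_1-a_2)$, and note that $\kappa\ge\eta/(\eta-a_1)\ge1$. Condition (4a) rearranges to

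$$
s(\check Y)>2\rho_2(d+\kappa\delta)+2\kappa\rho_1(R+\delta).
$$

Therefore $\sigma_{\mathcal B}(Y)>2\kappa\rho_1(R+\delta)\ge\rho_1\|\nabla f(Y)\|_{\mathrm F}/(\eta-a_1)$. This is (8) with $\mathcal Q=\mathcal B$. Since $(Y,W)$ is optimal, Lemma 1 forces $W=0$.

*The deleted constraints hold.* Let $k\in\mathcal I\setminus\mathcal B$, so that $\gamma\triangleq-\tilde q_k(\check Y)>0$. Condition (4b) says that $u+v<1$, where $u\triangleq\delta\sqrt{\|A_k\|_2/\gamma}$ and $v\triangleq\delta(g_k+2\|A_k\|_2d)/\gamma$. By (9),

$$
q_k(Y)\le q_k(\check Y)+g_kR+\|A_k\|_2R^2=\gamma(-1+v+u^2)<0.
$$

Hence (7) and the reduced problem have the same solutions, all with zero defect. By (U), there is only one. Finally, $Y\in\mathcal F$ gives $r\ge d$, so $f(Y)\le f(\bar Y)$ and (9) yield $q_0(Y)\le q_0(\bar Y)\le\tilde q_0(\check Y)$. $\square$

*Proof of Theorem 1.* When $d=0$, conditions (4a)–(4b) are (3a)–(3b), and $\tilde q_0(\check Y)=q_0(\check Y)$. $\square$

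The hypotheses of Theorem 3 concern only feasible points. We therefore apply Lemma 1 to pairs with small defect, which is enough by convexity.

**Lemma 2.** *Under the hypotheses of Theorem 3, let $\check Y\in\check{\mathcal F}$. Then (7) has a unique solution, and it has the form $(Y^*,0)$. Moreover, $Y^*\in\check{\mathcal F}$ and $\|\nabla f(Y^*)\|_{\mathrm F}\le3G$.*

*Proof.* Let $\mathcal S$ be the set of feasible pairs with $\Phi\le q_0(\check Y)$. It contains $(\check Y,0)$ and is compact by (E). Suppose that $(Y,0)\in\mathcal S$, and put $r\triangleq\|Y-\check Y\|_{\mathrm F}$. Then $Y\in\check{\mathcal F}$ and, because $q_0$ is quadratic,

$$
\eta r^2\le q_0(\check Y)-q_0(Y)=\tfrac12\langle\nabla q_0(\check Y)+\nabla q_0(Y),\,\check Y-Y\rangle\le Gr.
$$

Hence $\|\nabla f(Y)\|_{\mathrm F}\le G+2\eta r\le3G$, and (5) gives (8) with $\mathcal Q=\mathcal B_Y$.

Call a pair in $\mathcal S$ *regular* if, for some $\mathcal Q\supseteq\mathcal E$, it satisfies (8) and $\varphi_k<0$ for all $k\in\mathcal I\setminus\mathcal Q$. The regular pairs form an open subset of $\mathcal S$, and we have just shown that they include all pairs with zero defect. So $\operatorname{tr}W$ is positive on the compact set of non-regular pairs. Consequently, for some $\varepsilon>0$, every pair in $\mathcal S_\varepsilon\triangleq\mathcal S\cap\{\operatorname{tr}W\le\varepsilon\}$ is regular.

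Take a minimizer of $\Phi$ over $\mathcal S_\varepsilon$. If its defect were nonzero, Lemma 1 would give a better pair in $\mathcal S_\varepsilon$. Thus every minimizer has zero defect. By (U), such a minimizer is the unique solution of (7). $\square$

The remaining proof uses two classical results.

**KKT theorem** [10, Theorem 12.1]. If $Y$ minimizes a smooth function $f$ over $\mathcal F$ and satisfies LICQ, then there is $\tau\in\mathbb R^{\mathcal E\cup\mathcal I}$ such that $\nabla f(Y)+\sum_k\tau_k\nabla q_k(Y)=0$, with $\tau_k\ge0$ and $\tau_kq_k(Y)=0$ for $k\in\mathcal I$.

**Łojasiewicz inequality** [11]; see also [8]. If $P$ is a real polynomial and $P(z_0)=0$, then there are $c>0$ and $\beta\in(0,1)$ such that $|P|^\beta\le c\|\nabla P\|_2$ near $z_0$.

The zeros of $P$ in a compact set are covered by finitely many of these neighborhoods. Taking the largest $c$ and $\beta$ gives one inequality, valid at all points of that set where $|P|$ is sufficiently small.

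*Proof of Theorem 3.* By Lemma 2 and induction, the iterates are uniquely defined, have zero defect, and remain in $\check{\mathcal F}$. In particular, $Y^{(l)}$ minimizes $q_0+\eta\|\cdot-Y^{(l-1)}\|_{\mathrm F}^2$ over $\mathcal F$. With $r_l\triangleq\|Y^{(l)}-Y^{(l-1)}\|_{\mathrm F}$, this gives

$$
\eta r_l^2\le q_0(Y^{(l-1)})-q_0(Y^{(l)}),\tag{10}
$$

so the objective values are non-increasing. The KKT theorem provides multipliers $\tau^{(l)}$ that satisfy the sign and complementarity conditions, and

$$
\nabla q_0(Y^{(l)})+\sum_k\tau_k^{(l)}\nabla q_k(Y^{(l)})=-2\eta\,(Y^{(l)}-Y^{(l-1)}).\tag{11}
$$

By Lemma 2 and Definition 3, $\|\tau^{(l)}\|_2\le3G/s_0$.

Suppose that $\|Y^{(l)}\|_{\mathrm F}$ does not tend to infinity. Then a subsequence of $(Y^{(l)},\tau^{(l)})$ converges to some $(Y^\infty,\tau^\infty)$ with $Y^\infty\in\mathcal F$. The gaps $h_l\triangleq q_0(Y^{(l)})-q_0(Y^\infty)$ decrease to zero, so $r_l\to0$ by (10). Passing to the limit in (11), and in the sign and complementarity conditions, shows that $Y^\infty$ is a KKT point of (1).

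It remains to show that the whole sequence converges. If some $h_l$ is zero, then the sequence is eventually constant by (10). So assume that every $h_l$ is positive. Writing the nonnegative multipliers as squares, consider the polynomial

$$
P(Y,\mu)\triangleq q_0(Y)-q_0(Y^\infty)+\sum_{k\in\mathcal E}\mu_kq_k(Y)+\sum_{k\in\mathcal I}\mu_k^2q_k(Y).
$$

Let $\mu_k^{(l)}\triangleq\tau_k^{(l)}$ for $k\in\mathcal E$ and $\mu_k^{(l)}\triangleq(\tau_k^{(l)})^{1/2}$ for $k\in\mathcal I$. At $(Y^{(l)},\mu^{(l)})$, feasibility and complementarity give $P=h_l$ and $\nabla_\mu P=0$, so (11) gives $\|\nabla P\|_2=2\eta r_l$. The $\mu^{(l)}$ are bounded. Hence there are $c>0$ and $\beta\in(0,1)$ such that

$$
0<h_l^\beta\le2c\eta r_l
$$

for all large $l$ with $\|Y^{(l)}-Y^\infty\|_{\mathrm F}\le1$. Put $M\triangleq2c/(1-\beta)$. For these $l$, concavity of $x^{1-\beta}$ and (10) give

$$
M\big(h_l^{1-\beta}-h_{l+1}^{1-\beta}\big)\ge\frac{2c\,(h_l-h_{l+1})}{h_l^\beta}\ge\frac{r_{l+1}^2}{r_l}\ge2r_{l+1}-r_l.
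$$

By the triangle inequality, the quantity

$$
w_l\triangleq\|Y^{(l)}-Y^\infty\|_{\mathrm F}+r_l+Mh_l^{1-\beta}
$$

therefore satisfies $w_{l+1}\le w_l$ whenever $l$ is large and $w_l\le1$. It tends to zero along a subsequence, so it is eventually non-increasing and tends to zero. Thus $Y^{(l)}\to Y^\infty$. $\square$

## 3 Conclusions

We have derived the three exactness statements of [2] from one explicit perturbation of the convex problem. We have also completed the convergence proof for the sequential algorithm, under a lower penalty threshold. The parabolic constraints enter only through the facts that $\mathcal K$ is a closed convex cone, contains the positive semidefinite matrices, and satisfies (6). The same proofs therefore apply to the penalized SDP relaxation, with $a_2$ and $\rho_2$ in place of $a_1$ and $\rho_1$.
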